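# The Minimax Cramér Zone for Mean Estimation Is $n^{1/4}$ under Known Variance and Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Xu (2026) proved that the tails of Catoni's mean estimator are asymptotically normal, in relative error, up to $o(n^{1/6})$ standard errors, when the variance is known and Linnik's exponential moment condition holds. We determine how far any estimator can extend this zone, uniformly over the laws with a bounded standardized moment of order $q>2$. With known variance the answer is $o(n^{1/2-1/\min(q,4)})$. In particular, under four moments an explicit modification of Catoni's estimator has normal tails up to $o(n^{1/4})$, whatever the skewness, and no estimator does better even on two-point laws. If the variance is only known to lie in a fixed interval, or if the error is divided by the sample standard deviation, the answer is $o(n^{1/2-1/\min(q,3)})$. We also find the transition between the two zones as the interval for the variance shrinks.

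## 1 Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. with mean $\mu$ and variance $\sigma^2$. Heavy tails make large errors of the sample mean much more frequent than the normal law predicts. Catoni (2012) avoided this by estimating $\mu$ with a root of
$$\sum_{i=1}^n\varphi\big[a(X_i-\theta)/\sigma\big]=0,\tag{1.1}$$
where $a>0$ and $\varphi$ is a non-decreasing function with
$$-\log(1-x+x^2/2)\le\varphi(x)\le\log(1+x+x^2/2).\tag{1.2}$$

To use normal quantiles at small significance levels, one needs more than a deviation inequality. One needs a Cramér-type relation
$$\frac{\mathbb P\big(\sqrt n(\hat\theta-\mu)/\sigma>z\big)}{\bar\Phi(z)}\longrightarrow1,\qquad \bar\Phi=1-\Phi,\tag{1.3}$$
uniformly in a wide zone $0\le z\le z_n$. Cai, Li and Xu (2026, Theorem 2.4 and Corollary 2.5) obtain (1.3) for the estimator (1.1) with $z_n=o(n^{1/6})$, when $\sigma$ is known, $a$ decreases fast enough and $\mathbb Ee^{t_0\sqrt{|X_1|}}<\infty$. Their Theorem 2.7 replaces $\sigma$ by the sample standard deviation and gives $z_n=o(n^{1/2-1/q})$ under $q\in(2,3]$ moments.

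The exponent $1/6$ recurs throughout the subject. It is Cramér's exponent for the sample mean of a skewed law. It is also the one obtained by Jing, Shao and Wang (2003) for Student's statistic and by Zhou, Bose, Fan and Liu (2018) for the adaptive Huber estimator. Oliveira, Orenstein and Rico (2025) treat the trimmed mean in a narrower zone. Wang (2011) and Gao, Shao and Shi (2022) pass $n^{1/6}$ under four moments, but they multiply the normal tail by a factor containing the unknown skewness. Transformations such as that of Hall (1992) remove skewness from a pivot, but they are nonlinear in $\mu$ and do not produce an estimator. We know of no earlier estimator that satisfies (1.3) beyond $n^{1/6}$ over a moment class.

The lower bounds of Catoni (2012) and Devroye, Lerasle, Lugosi and Oliveira (2016) concern the size of deviations. The results closest to ours are those of Degenne and Mathieu (2024) and van Parys and Zwart (2026), who identify $\frac n2\log(1+z^2/n)$ as the best tail exponent under a variance constraint. Its expansion $z^2/2-z^4/(4n)+\cdots$ already signals an obstruction near $n^{1/4}$. Those results are on the logarithmic scale, however, and do not say whether (1.3) can hold up to that point.

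This paper finds the widest zone in which (1.3) can hold uniformly over the laws with a bounded standardized $q$th moment. The zone is $z_n=o(\zeta_n)$, where $\zeta_n$ has the following order.

| | $2<q\le3$ | $3\le q\le4$ | $q\ge4$ |
|---|---|---|---|
| $\sigma$ known | $n^{1/2-1/q}$ | $n^{1/2-1/q}$ | $n^{1/4}$ |
| $\sigma$ in a fixed interval, or Studentized error | $n^{1/2-1/q}$ | $n^{1/6}$ | $n^{1/6}$ |

There are two contributions. (i) We construct an explicit estimator that attains the first row. Cai, Li and Xu treat the bias of (1.1) as an error term. We let the data tune this bias so that it cancels Cramér's skewness factor at all levels at once. (ii) We prove matching lower bounds for all estimators, including randomized ones. For $q>3$ the two results together show that the zone is of larger order than $n^{1/6}$ exactly when the variance is known with relative error $o(n^{-1/3})$.

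Section 2 states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Main Results

Fix $q>2$ and $M>1$, and put $r=\min(q,4)$. The positive constants $c,C,a_0,n_0$, and those implied by $O(\cdot)$, depend only on $q$ and $M$. The values of $c$ and $C$ may vary between occurrences.

### 2.1 Moderate deviations with known or approximately known variance

We choose units in which the nominal variance is one.

**Assumption 2.1.** For a given $\tau\in[0,1/2]$, which may depend on $n$,
$$|\sigma^2-1|\le\tau\qquad\text{and}\qquad \mathbb E|X_1-\mu|^q\le M\sigma^q .$$

Let $\mathcal P_\tau$ be the class of these laws. Known variance is the case $\tau=0$. With $0^{-1/2}=\infty$, define
$$\omega(a)=a^r+a^2\min(\tau,a),\qquad \zeta_n=\min\Big\{n^{1/2-1/r},\ \max\big(n^{1/6},\tau^{-1/2}\big)\Big\}.$$
Directly from these definitions,
$$1\le n\,\omega(\zeta_n/\sqrt n)\le2,\qquad \lambda^4\omega(a)\le\omega(\lambda a)\le\lambda^2\omega(a)\quad(0<\lambda\le1).\tag{2.1}$$

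For $a>0$ let $\psi_a(x)=\max\{-\sqrt2/a,\min(x,\sqrt2/a)\}$, and set
$$S(\theta)=\sum_{i=1}^n\psi_a(X_i-\theta),\quad V(\theta)=\sum_{i=1}^n\psi_a^2(X_i-\theta)-n,\quad G(\theta)=\sum_{i=1}^n\psi_a^3(X_i-\theta).$$
Our estimating function is
$$F(\theta)=S(\theta)-\frac16\min\Big\{a^2,\frac{V(\theta)^2}{G(\theta)^2}\Big\}\,G(\theta),\tag{2.2}$$
where the second term is zero if $G(\theta)=0$. By Lemma 3.1, $F$ is non-increasing and its zeros form a nonempty compact interval. The estimator $\tilde\theta_a$ is the midpoint of this interval.

**Theorem 2.1.** Let Assumption 2.1 hold, and let $n^{-1/2}\le a\le a_0$ and $0\le z\le a\sqrt n/2$. Write
$$\rho(z)=\mathbb P\big(\sqrt n(\tilde\theta_a-\mu)/\sigma>z\big)\big/\bar\Phi(z).$$

(i) If $n\omega(a)\le2$, then $|\rho(z)-1|\le C(1+z)\sqrt{\omega(a)}/a$.

(ii) If $n\omega(a)\ge1$, then $|\log\rho(z)|\le Cn\omega(a)$.

In particular, for $n\ge n_0$ the choice $a=\zeta_n/\sqrt n$ gives
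$$|\rho(z)-1|\le C(1+z)/\zeta_n\qquad\text{for all }0\le z\le\zeta_n/2.\tag{2.3}$$

The same bounds hold for the left tail, because $\tilde\theta_a$ is an odd function of the sample. For known variance and $q=4$, one takes $a=n^{-1/4}$ and the relative error is $O((1+z)n^{-1/4})$.

**Remark 2.1.** The following informal calculation explains (2.2). It is not used in the proofs. If the minimum in (2.2) is replaced by $a^2$, we get (1.1) with the influence function of Catoni and Giulini (2017). That function equals $x-x^3/6$ on $[-\sqrt2,\sqrt2]$ and satisfies (1.2).

Let $\sigma=1$, let $\gamma$ be the skewness, and put $s=z/\sqrt n$. Skewness multiplies the normal tail by about $\exp(n\gamma s^3/6)$. The bias $-\gamma a^2/6$ of Catoni's estimator multiplies it by about $\exp(-n\gamma sa^2/6)$. The two factors cancel when $a=s$, so one would like to tune the estimator to its own error.

A known variance makes this possible. A sample that produces an error $s$ resembles a sample from an exponentially tilted law, whose variance is about $1+\gamma s$. Hence $V/G\approx s$. This approximation breaks down when $\gamma$ is very small, but then little correction is needed.

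For the lower bounds, define
$$L(T,z)=\sup_{0\le x\le z}\Big|\log\frac{\mathbb P(T>x)}{\bar\Phi(x)}\Big|,\qquad \mathcal L_n(z)=\inf_{\hat\theta}\sup_{P\in\mathcal P_\tau}L\Big(\frac{\sqrt n(\hat\theta-\mu)}{\sigma},z\Big).$$
The infimum is over all estimators. They may be randomized and may depend on $n,z,q,M$ and $\tau$.

**Theorem 2.2.** For $12\le z\le c\sqrt n$,
$$\mathcal L_n(z)\ge c\,n\,\omega(z/\sqrt n)-Ce^{-cz^2}.$$
If $q\ge4$, the bound still holds when $\mathcal P_\tau$ is restricted to two-point laws on $[-2,2]$.

**Corollary 2.3.**

(i) For every sequence $z_n\ge0$, we have $\mathcal L_n(z_n)\to0$ if and only if $z_n=o(\zeta_n)$.

(ii) For $n\ge n_0$ and $\zeta_n\le z\le c\sqrt n$, the quantity $\mathcal L_n(z)$ lies between two constant multiples of
$$\frac{z^r}{n^{r/2-1}}+\min\Big(\tau z^2,\frac{z^3}{\sqrt n}\Big).$$

**Remark 2.2.** For $q\ge4$, the threshold $\zeta_n$ equals $n^{1/4}$ if $\tau\le n^{-1/2}$, equals $n^{1/6}$ if $\tau\ge n^{-1/3}$, and equals $\tau^{-1/2}$ in between. The examples are bounded, so Linnik's condition cannot widen these zones.

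**Remark 2.3.** These results are uniform over a class, and the unfavourable laws depend on $n$. We make no impossibility claim for a single fixed law. Inside the zone, we do not determine the exact rate at which $\mathcal L_n$ tends to zero.

### 2.2 Moderate deviations with unknown variance

For $n\ge2$ let $\hat\sigma^2=(n-1)^{-1}\sum_i(X_i-\bar X)^2$, and define
$$\mathcal L_n^s(z)=\inf_{\hat\theta}\sup_{P\in\mathcal P_{1/2}}L\big(\sqrt n(\hat\theta-\mu)/\hat\sigma,\,z\big).$$
When $\hat\sigma=0$, the ratio is $+\infty$ if $\hat\theta>\mu$ and $-\infty$ otherwise.

**Theorem 2.4.** We have
$$\mathcal L_n^s(z)\ge cz^3n^{-1/2}-Ce^{-cz^2}\qquad(8\le z\le c\sqrt n),\tag{2.4}$$
$$\mathcal L_n^s(z)\ge cz^qn^{1-q/2}\qquad(1\le z\le\sqrt n).\tag{2.5}$$
Moreover, $\mathcal L_n^s(z_n)\to0$ if and only if $z_n=o(n^{1/2-1/\min(q,3)})$.

**Remark 2.4.** Sufficiency comes from the theorem of Jing, Shao and Wang (2003) for the sample mean and needs no restriction on $\sigma$. The lower bounds show that, as long as the denominator is $\hat\sigma$, no change of estimator improves the widest zone or the moment term of the error in Theorem 2.7 of Cai, Li and Xu (2026). Assuming more than three moments does not widen that zone.

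## 3 Proofs of the upper bounds

We use Cramér's change of measure. The nonlinear term in (2.2) is controlled through the probability of an interval of random length, as in Chen and Shao (2007) and Shao and Zhou (2016). Here it is enough to condition on half of the sample and apply the classical Berry–Esseen inequality to the other half.

### 3.1 Some preliminary lemmas

Put $H(v,g)=g\min\{a^2,v^2/g^2\}$ and $H(v,0)=0$, so that $F=S-H(V,G)/6$. Note that $H(nv,ng)=nH(v,g)$, that $|H(v,g)|\le a^2|g|$, and that $H(sg,g)=s^2g$ for $|s|\le a$.

**Lemma 3.1.** For all real $v,v',g,g'$,
$$|H(v,g)-H(v',g')|\le2a|v-v'|+a^2|g-g'|.\tag{3.1}$$
The function $F$ is continuous, non-increasing, positive near $-\infty$ and negative near $+\infty$. Consequently,
$$\{F(\theta)>0\}\subset\{\tilde\theta_a>\theta\}\subset\{F(\theta)\ge0\}.\tag{3.2}$$

*Proof.* The function $H$ is continuous. It equals $a^2g$ where $|v|\ge a|g|$ and $v^2/g$ elsewhere. In both regions $|\partial_vH|\le2a$ and $|\partial_gH|\le a^2$. This gives (3.1).

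The functions $S,V,G$ are continuous and piecewise polynomial in $\theta$. After finitely many points are removed, the line splits into intervals on which the set $I=\{i:a|X_i-\theta|<\sqrt2\}$ and the sign of $V^2-a^2G^2$ are constant. Write $w_i=X_i-\theta$. On an interval where $|V|\ge a|G|$,
$$F'=-\sum_{i\in I}\big(1-\tfrac12a^2w_i^2\big)\le0.$$
On an interval where $|V|<a|G|$, with $u=V/G$,
$$F'=-\sum_{i\in I}\big(1-\tfrac23uw_i+\tfrac12u^2w_i^2\big)\le0,$$
because the quadratic has no real root. So $F$ is non-increasing.

For $\theta$ near $-\infty$ we have $S=\sqrt2n/a$ and $a^2|G|/6=S/3$, so $F>0$. The other end is symmetric. ∎

For the rest of this section, fix $a$ and $z$ as in Theorem 2.1, and write
$$\omega=\omega(a),\qquad\eta=n\omega,\qquad\kappa=\sqrt\omega/a,\qquad s=z/(\sigma\sqrt n).$$
Then
$$0\le s\le a\le a^{r/2-1}\le\kappa,\qquad 1+z\le\tfrac32a\sqrt n,\qquad a\sqrt n\,\kappa=\sqrt\eta,\qquad \sqrt n\,\omega/a=\kappa\sqrt\eta.\tag{3.3}$$
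Since $\kappa^2\le a^{r-2}+a$, we can make $\kappa$ as small as we wish by decreasing $a_0$.

From now on, $S,V,G,F$ are evaluated at $\theta=\mu+\sigma z/\sqrt n=\mu+\sigma^2s$. Let $W_i=\psi_a(X_i-\theta)$, $W=W_1$, $\gamma=\mathbb EW^3$ and $\Lambda(t)=\log\mathbb Ee^{tW}$. Let $\mathbb P_t$ have density $e^{tS-n\Lambda(t)}$ with respect to $\mathbb P$. The $W_i$ remain i.i.d. under $\mathbb P_t$.

**Lemma 3.2.** For $|t|\le2a$,
$$\begin{aligned}
\Lambda(t)&=-\sigma^2st+\sigma^2t^2/2+\gamma t^3/6+O(|t|a^{r-1}),\\
\mathbb E_tW&=\sigma^2(t-s)+\gamma t^2/2+O(a^{r-1}),\\
\mathbb E_tW^2&=\sigma^2+\gamma t+O(a^{r-2}),\\
\mathbb E_tW^3&=\gamma+O(a^{r-3}).
\end{aligned}$$
Moreover, $\mathbb E_tW^4\le Ca^{r-4}$ and $|\gamma|+\mathbb E_t|W|^3\le C(1+a^{r-3})\le C\kappa/a$.

*Proof.* Let $U=X_1-\theta$, so that $\mathbb E|U|^r\le C$. For $k=1,2$ we have $|W^k-U^k|\le a^{r-k}|U|^r$. Since $s^2\le a^{r-2}$, it follows that
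$$\mathbb EW=-\sigma^2s+O(a^{r-1}),\qquad\mathbb EW^2=\sigma^2+O(a^{r-2}).$$
The inequality $|W|\le\min(|U|,\sqrt2/a)$ gives the bounds on the third and fourth absolute moments for $t=0$. They carry over to $|t|\le2a$ because $|tW|\le2\sqrt2$.

Expand $e^{tW}$ to third order, with remainder $O(t^4W^4)$. This shows that $\mathbb Ee^{tW}-1$ has the expansion stated for $\Lambda(t)$, and in particular is $O(|t|a)$. Taking the logarithm adds an error $O(t^2a^2)=O(|t|a^{r-1})$.

For $k=1,2,3$, expand the exponential in $\mathbb EW^ke^{tW}$ to order $3-k$. The remainder is $O(a^{4-k}\mathbb EW^4)=O(a^{r-k})$. So $\mathbb EW^ke^{tW}$ has the expansion stated for $\mathbb E_tW^k$, and it is $O(a^{2-k})$. Dividing by $\mathbb Ee^{tW}=1+O(a^2)$ adds an error $O(a^{4-k})=O(a^{r-k})$. ∎

Now define
$$h=\frac{n\gamma s^2}6,\qquad Y=\frac{S-h}{\sigma\sqrt n},\qquad R=\frac{H(V,G)/6-h}{\sigma\sqrt n}.$$
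Then $F=\sigma\sqrt n(Y-R)$, and therefore
$$\mathbb P(F>0)=e^{n\Lambda(t)-th}\,\mathbb E_t\big[e^{-t\sigma\sqrt nY}\mathbf 1(Y>R)\big].\tag{3.4}$$
The same identity holds with $\ge$ in place of $>$. By Lemma 3.2,
$$n\Lambda(t)-th=-\frac{z^2}2+\frac{n\sigma^2(t-s)^2}2+\frac{n\gamma t(t^2-s^2)}6+O(n|t|a^{r-1}).\tag{3.5}$$
The skewness term vanishes at $t=s$. It remains to control $R$.

Split $\{1,\dots,n\}$ into sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\mathcal F_j$ be the $\sigma$-field generated by $(X_i)_{i\in I_j}$.

**Lemma 3.3.** Fix $A\ge0$ and suppose that $|t-s|\le A\sqrt\omega$. The following statements hold, with $a_0$ and the constants also depending on $A$.

(a) Under $\mathbb P_t$, the variance of $Y$ is $1+O(\kappa)$. The Kolmogorov distance from $Y$ to the normal law with the same mean and variance is at most $C\kappa/(1+z)$.

(b) For $j=1,2$ and every interval $J$ with $\mathcal F_j$-measurable endpoints,
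$$\mathbb P_t(Y\in J\mid\mathcal F_j)\le C\{|J|+\kappa/(1+z)\}.$$

(c) There are $\mathcal F_j$-measurable variables $D_j\ge0$ such that
$$|R|\le D_1+D_2,\qquad\mathbb E_tD_j^2\le C\kappa^2(1+\eta),\qquad\mathbb E_te^{4zD_j}\le Ce^{C\eta}.$$

*Proof.* Since $\sqrt\omega=a\kappa$, we may assume $|t|\le2a$. By Lemma 3.2 and (3.3),
$$\operatorname{Var}_tW=\sigma^2+O(\kappa),\qquad n^{-1/2}\mathbb E_t|W|^3\le C\kappa/(1+z).$$
The Berry–Esseen inequality gives (a). Applied to the sum over the complement of $I_j$, it gives (b).

For (c), note that $a|\gamma||t-s|\le C\kappa\sqrt\omega=C\omega/a$. Hence (3.1) and Lemma 3.2 give
$$n^{-1}H(\mathbb E_tV,\mathbb E_tG)=H(\sigma^2-1+\gamma s,\gamma)+O(\omega/a).$$
Using both (3.1) and the bound $|H(\cdot,\gamma)|\le a^2|\gamma|$, we also have
$$|H(\sigma^2-1+\gamma s,\gamma)-\gamma s^2|\le2\min(a\tau,a^2|\gamma|)\le C\{a\min(\tau,a)+a^{r-1}\}=C\omega/a.$$
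Thus $|H(\mathbb E_tV,\mathbb E_tG)-6h|\le Cn\omega/a$. By (3.1) again, $|R|\le D_1+D_2$ with
$$D_j=\frac{|B_{j,2}|+|B_{j,3}|}{a\sqrt n}+C\kappa\sqrt\eta,\qquad B_{j,k}=\sum_{i\in I_j}a^k(W_i^k-\mathbb E_tW^k).$$

For $k=2,3$, the summands of $B_{j,k}$ are centered and bounded by an absolute constant. Their variance is at most $Ca^4\mathbb E_tW^4\le Ca^r$. Hence $\mathbb E_tB_{j,k}^2\le C\eta$, which proves the second moment bound.

Each summand $\xi$ also satisfies $\mathbb E_te^{\pm4\xi}\le\exp(C\mathbb E_t\xi^2)$, so $\mathbb E_te^{4|B_{j,k}|}\le2e^{C\eta}$. Since $4zD_j\le2|B_{j,2}|+2|B_{j,3}|+C\eta$, the Cauchy–Schwarz inequality gives the exponential bound. ∎

### 3.2 Proof of Theorem 2.1

By (3.2), it suffices to estimate $\mathbb P(F>0)$ and $\mathbb P(F\ge0)$. We use the standard bounds
$$\frac c{1+z}\le e^{z^2/2}\bar\Phi(z)=\int_0^\infty e^{-zy}\Phi'(y)\,dy\le\frac C{1+z}.\tag{3.6}$$

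*Proof of (i).* Here $\eta\le2$, so $(1+z)\kappa\le3$. Take $t=s$, for which $t\sigma\sqrt n=z$. By (3.3) and (3.5),
$$n\Lambda(s)-sh=-z^2/2+O(z\kappa).\tag{3.7}$$

By Lemma 3.2,
$$\mathbb E_sY=\frac{\sqrt n}{\sigma}\Big(\frac{\gamma s^2}3+O(a^{r-1})\Big)=O((1+z)\kappa).$$
Let $f$ be the normal density with the mean and variance of $Y$. Both the $L^1$ and the $L^\infty$ norm of $f-\Phi'$ are $O((1+z)\kappa)$. Using the first for $z\le1$ and the second for $z>1$, we get
$$\int_0^\infty e^{-zy}|f(y)-\Phi'(y)|\,dy=O(\kappa).$$
The function $e^{-zy}\mathbf 1(y>0)$ has total variation at most two. Lemma 3.3(a) therefore yields
$$\mathbb E_s\big[e^{-zY}\mathbf 1(Y>0)\big]=e^{z^2/2}\bar\Phi(z)+O(\kappa).\tag{3.8}$$

The indicators $\mathbf 1(Y>R)$ and $\mathbf 1(Y\ge R)$ can differ from $\mathbf 1(Y>0)$ only when $|Y|\le|R|$. In that case $|Y|\le2D_j$ for some $j$. By Lemma 3.3(b), (c) and the Cauchy–Schwarz inequality,
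$$\mathbb E_s\big[e^{-zY}\mathbf 1(|Y|\le2D_j)\big]\le C\,\mathbb E_s\big[e^{2zD_j}(D_j+\kappa)\big]\le C\kappa.\tag{3.9}$$

Substitute (3.7)–(3.9) into (3.4). Both probabilities have the form
$$e^{O(z\kappa)}\big\{\bar\Phi(z)+O(\kappa e^{-z^2/2})\big\}.$$
By (3.6), this is $\bar\Phi(z)\{1+O((1+z)\kappa)\}$, which proves (i). The bound (2.3) then follows from (2.1).

*Proof of (ii).* Here $\eta\ge1$. We first show that $\rho(z)\le e^{C\eta}$. This is trivial for $z\le1$, so let $z>1$ and take $t=s$.

If $Y\ge R$, then $Y\ge-2D_j$ for some $j$. Divide $[-2D_j,\infty)$ into intervals of length $1/z$ and apply Lemma 3.3(b) to each of them. Summing the resulting geometric series gives
$$\mathbb E_s\big[e^{-zY}\mathbf 1(Y\ge R)\big]\le\frac Cz\sum_{j=1}^2\mathbb E_se^{2zD_j}\le\frac Cze^{C\eta}.$$
The upper bound follows from (3.4)–(3.6).

For the lower bound, let $y_0=K\kappa\sqrt\eta$. The constant $K\ge1$ is chosen below, and $a_0$ is then taken so small that $K\kappa\le1$. The equation $\mathbb E_tY=y_0$ reads
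$$\mathbb E_tW=\gamma s^2/6+\sigma K\kappa\sqrt\omega.$$
The right side is $O(\sqrt\omega)$. The left side is continuous in $t$ and equals $\sigma^2(t-s)+O(\sqrt\omega)$ for $|t|\le2a$. So there is a solution with $|t-s|\le A\sqrt\omega$, where $A$ does not depend on $K$. For this $t$, (3.5) gives $n\Lambda(t)-th=-z^2/2+O(\eta)$.

Let $J=[y_0,y_0+1/(1+z)]$. By Lemma 3.3(a), $\mathbb P_t(Y\in J)\ge c/(1+z)$ when $a_0$ is small. By parts (b) and (c) and Chebyshev's inequality,
$$\mathbb P_t(Y\in J,\ |R|\ge y_0)\le\frac C{1+z}\sum_{j=1}^2\mathbb P_t(D_j\ge y_0/2)\le\frac C{K^2(1+z)}.$$
These constants do not depend on $K$. Fixing $K$ large, we obtain $\mathbb P_t(Y\in J,\ Y>R)\ge c/(1+z)$.

On the event $\{Y\in J\}$,
$$|t|\sigma\sqrt n\,Y\le Ca\sqrt n\,y_0+\frac{z+C\sqrt\eta}{1+z}\le C\eta.$$
Hence (3.4) and (3.6) give $\rho(z)\ge ce^{-C\eta}$. Since $\eta\ge1$, this proves (ii). ∎

## 4 Proofs of the lower bounds

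Comparing the tail of an estimator under two laws is a classical method that goes back to Bahadur (1960). We apply Hölder's inequality to truncated exponential moments of the estimator. For two Gaussian shifts, suitable exponential functions give equality in Hölder's inequality, so no polynomial factor in $z$ is lost.

### 4.1 Two comparison lemmas

**Lemma 4.1.** Let $T$ take values in $[-\infty,\infty]$, with $L(T,z)\le L$. If $\beta\ge2$ and $3\beta/2\le y\le z$, then
$$\big|\log\mathbb Ee^{\beta(T\wedge y)}-\beta^2/2\big|\le L+Ce^{-\beta^2/8}.$$

*Proof.* Let $g(x)=e^{\beta(x_+\wedge y)}-1$, so that $g(x)\le e^{\beta(x\wedge y)}\le g(x)+1$. Let $Z$ be standard normal. Since
$$\mathbb Eg(T)=\int_0^y\beta e^{\beta x}\,\mathbb P(T>x)\,dx,$$
the ratio $\mathbb Eg(T)/\mathbb Eg(Z)$ lies in $[e^{-L},e^L]$. Also,
$$e^{\beta^2/2}\Phi(y-\beta)-1\le\mathbb Eg(Z)\le e^{\beta^2/2}.$$
The claim follows because $\bar\Phi(\beta/2)+e^{-\beta^2/2}\le\min(1/2,\,2e^{-\beta^2/8})$. ∎

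For a fixed estimator, write $T_P=\sqrt n(\hat\theta-\mu_P)/\sigma_P$.

**Lemma 4.2.** Let $Q$ have density $\ell$ with respect to $P$. Suppose that $\sigma_P=1$, that $1\le\sigma_Q^2\le3/2$, and that $\delta=\mu_Q-\mu_P$ satisfies $1\le\sqrt n\,\delta\le z/6$. If $L(T_P,z)\le L$ under $P$ and $L(T_Q,z)\le L$ under $Q$, then
$$5L\ge n\Gamma-Ce^{-n\delta^2/2},\qquad\text{where}\quad\Gamma=3\delta^2(2\sigma_Q^2-1)-\log\mathbb E_P\ell^3.$$

*Proof.* Put $\Delta=\sqrt n\,\delta$. Hölder's inequality gives
$$\mathbb E_Qe^{2\Delta(T_P\wedge6\Delta)}\le\big(\mathbb E_Pe^{3\Delta(T_P\wedge6\Delta)}\big)^{2/3}\big(\mathbb E_P\ell^3\big)^{n/3}.$$
This also holds for randomized estimators, since independent randomization does not change the likelihood ratio.

We have $T_P\wedge6\Delta=\Delta+\sigma_Q\{T_Q\wedge(5\Delta/\sigma_Q)\}$. Apply Lemma 4.1 on the left with $(\beta,y)=(2\Delta\sigma_Q,5\Delta/\sigma_Q)$ and on the right with $(\beta,y)=(3\Delta,6\Delta)$. We obtain
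$$2\Delta^2+2\Delta^2\sigma_Q^2-L\le3\Delta^2+\tfrac23L+\tfrac n3\log\mathbb E_P\ell^3+Ce^{-\Delta^2/2},$$
which is the claim. ∎

### 4.2 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Put $d=z/(6\sqrt n)$. By the choice of $c$, we may take $d$ as small as needed. We apply Lemma 4.2 to two pairs of laws.

*(i) A two-point pair.* For real $\gamma$, let $P_\gamma$ be the law with mean zero supported on the two roots of $x^2=\gamma x+1$. It has variance one and third moment $\gamma$. As $\gamma\to0$, its atoms tend to $\pm1$ and their masses tend to $1/2$.

For a small constant $b_0\in(0,1]$, set
$$b=\min(\tau/d,b_0),\qquad P=P_{b+d},\qquad\ell(x)=1+dx,\qquad Q=\ell P.$$
Then $\mu_Q=d$ and $\sigma_Q^2=1+bd\in[1,1+\tau]$. Since $M>1$, both laws belong to $\mathcal P_\tau$ and are supported in $[-2,2]$ when $b_0$ and $d$ are small.

We have $\mathbb E_P\ell^3=1+3d^2+(b+d)d^3$. The inequality $\log(1+y)\le y-y^2/3$ for $0\le y\le1/2$ gives
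$$\Gamma\ge3d^2+6bd^3-\{3d^2+bd^3+d^4-3d^4\}=5bd^3+2d^4\ge c\{d^4+d^2\min(\tau,d)\}.\tag{4.1}$$
For $\tau=0$, this is a pair of mirror-image two-point laws, of the kind behind the exponent $\frac n2\log(1+z^2/n)$ recalled in Section 1.

*(ii) A heavy-tailed pair with equal variances, for $q<4$.* Let $\epsilon=\lambda d^q$ and $v=\epsilon/d^2$, where $\lambda\in(0,1]$ is a small constant. Define $P$ and $Q$ by the following masses.

| point | $-1/d$ | $\pm1$ | $3/d$ |
|---|---|---|---|
| $P$ | $18\epsilon$ | $\frac12\{1-19\epsilon\pm d(23v-\frac12)\}$ | $\epsilon$ |
| $Q$ | $0$ | $\frac12\{1-3\epsilon\pm d(\frac12-v)\}$ | $3\epsilon$ |

The means are $d(8v-\frac12)$ and $d(8v+\frac12)$. The second moments are $1+27v-19\epsilon$ and $1+27v-3\epsilon$. The second moments differ by $16\epsilon$, and so do the squared means. The two laws therefore have exactly the same variance,
$$w^2=1+27v+O(d^2).$$

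As $d\to0$, the standardized $q$th absolute moments tend to $1+(18+3^q)\lambda$ and $1+3^{q+1}\lambda$. Fix $\lambda$ so that both limits are less than $M$. After the observations are divided by $w$, both laws belong to $\mathcal P_0\subset\mathcal P_\tau$, and their means differ by $\delta=d/w$. Since $2<q<4$, we have $v\to0$ and $d^2=o(v)$. So $d/2\le\delta\le d$ for small $d$, and
$$3\delta^2=3d^2-81\epsilon+O(v\epsilon+d^4).$$

The function $\ell-1$ equals $-1$ at $-1/d$ and $2$ at $3/d$. For $k=2,3$, the contribution of the points $\pm1$ to $\mathbb E_P(\ell-1)^k$ is
$$\frac12\sum_\pm\frac{\{16\epsilon\pm d(1-24v)\}^k}{\{1-19\epsilon\pm d(23v-\frac12)\}^{k-1}}.$$
Here $\epsilon\le d^2$, and the terms of order $d^3$ cancel between the two signs. Hence
$$\mathbb E_P(\ell-1)^2=d^2(1-24v)^2+22\epsilon+O(d^4),\qquad\mathbb E_P(\ell-1)^3=-10\epsilon+O(d^4).$$
It follows that $\mathbb E_P\ell^3-1=3d^2-88\epsilon+O(v\epsilon+d^4)$. For small $d$, therefore,
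$$\Gamma\ge3\delta^2-(\mathbb E_P\ell^3-1)=7\epsilon+O(v\epsilon+d^4)\ge\lambda d^q.\tag{4.2}$$

Since $z\ge12$, both pairs satisfy the conditions of Lemma 4.2. By (4.1) and (4.2), at least one of them has $\Gamma\ge c\,\omega(d)$, and for $q\ge4$ the first one does. Finally, $\omega(d)\ge6^{-4}\omega(z/\sqrt n)$ by (2.1). ∎

*Proof of Corollary 2.3.* Note that $\zeta_n\to\infty$ and $\zeta_n/\sqrt n\to0$, uniformly in $\tau$. If $z_n=o(\zeta_n)$, then (2.3) gives $\mathcal L_n(z_n)\to0$.

Otherwise, $z_n\ge\lambda\zeta_n$ along a subsequence, for some $\lambda\in(0,1]$. The function $\mathcal L_n$ is non-decreasing. So Theorem 2.2 and (2.1) give $\mathcal L_n(z_n)\ge c\lambda^4-o(1)$ along that subsequence. This proves (i).

The expression in (ii) equals $n\omega(z/\sqrt n)$, which is at least one by (2.1). The lower bound follows from Theorem 2.2. The upper bound follows from Theorem 2.1(ii) with $a=2z/\sqrt n$. ∎

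### 4.3 Proof of Theorem 2.4

In this subsection, $T_P=\sqrt n(\hat\theta-\mu_P)/\hat\sigma$. For a fixed estimator, $L$ denotes the supremum of $L(T_P,z)$ over $P\in\mathcal P_{1/2}$.

*Proof of (2.4).* Let $\Delta=z/4$ and $\delta=\Delta/\sqrt n$. Take $P=P_{-b_0}$ and $Q=(1+\delta x)P$. Both laws belong to $\mathcal P_{1/2}$ when $b_0$ and $\delta$ are small.

By convexity, $1/\hat\sigma\ge(3-\hat\sigma^2)/2$. Hence
$$T_P\wedge4\Delta\ge(T_Q\wedge2\Delta)+\Delta(3-\hat\sigma^2)/2.$$
With our convention this also holds when $\hat\sigma=0$. Since $\hat\sigma^2\le\sum_iX_i^2/(n-1)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_Qe^{\Delta(T_Q\wedge2\Delta)}\le e^{-3\Delta^2/2}\big(\mathbb E_Pe^{2\Delta(T_P\wedge4\Delta)}\big)^{1/2}\Big(\mathbb E_P\big[(1+\delta X_1)^2e^{n\delta^2X_1^2/(n-1)}\big]\Big)^{n/2}.$$
Because $X_1$ is bounded and $1/n\le\delta^2$, the last expectation equals $1+2\delta^2-2b_0\delta^3+O(\delta^4)$. Applying Lemma 4.1 to the other two expectations, we obtain
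$$\tfrac12\Delta^2-L\le\tfrac12\Delta^2+\tfrac12L-b_0n\delta^3+Cn\delta^4+Ce^{-\Delta^2/8}.$$
For small $\delta$, this is (2.4).

*Proof of (2.5).* We use a quantitative form of the contamination argument of Bahadur and Savage (1956). Let $P$ be uniform on $\{-1,1\}$. Put $x=12\sqrt n/z$ and $\epsilon=\lambda x^{-q}$ with $\lambda\in(0,1]$. Let $Q$ be $(1-\epsilon)P$ plus a mass $\epsilon$ at $-x$. Then
$$1\le\sigma_Q^2\le1+\lambda,\qquad \mathbb E_Q|X_1-\mu_Q|^q\le(1+\lambda)^q+\lambda,$$
so $Q\in\mathcal P_{1/2}$ for a small constant $\lambda$.

Let $\Delta=-\sqrt n\,\mu_Q=12n\epsilon/z$, and note that $\Delta\le z$. On $\{-1,1\}^n$ we have $\hat\sigma\le2$, so $T_Q\ge T_P+\Delta/2$ there. Therefore
$$e^L\bar\Phi(z)\ge\mathbb P_Q(T_Q>z)\ge(1-\epsilon)^n\,\mathbb P_P(T_P>z-\Delta/2)\ge e^{-2n\epsilon-L}\bar\Phi(z-\Delta/2).$$
Since $\Phi'(y)/\bar\Phi(y)\ge y$, we have $\bar\Phi(z-\Delta/2)/\bar\Phi(z)\ge e^{z\Delta/4}=e^{3n\epsilon}$. Thus $2L\ge n\epsilon$, which is (2.5).

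*The zone.* Let $p=\min(q,3)$. Necessity follows from (2.4) and (2.5), as in the proof of Corollary 2.3.

For sufficiency, put $S_n=\sum_i(X_i-\mu)$, $V_n^2=\sum_i(X_i-\mu)^2$ and $d_n=n^{1/2-1/p}\sigma/(\mathbb E|X_1-\mu|^p)^{1/p}$. Theorem 2.3 of Jing, Shao and Wang (2003) states that
$$\Big|\frac{\mathbb P(S_n\ge xV_n)}{\bar\Phi(x)}-1\Big|\le C\Big(\frac{1+x}{d_n}\Big)^p\qquad(0\le x\le d_n).$$
Taking limits from the right gives the same bound for $\mathbb P(S_n>xV_n)$ when $x<d_n$. For $x\ge0$,
$$\{\sqrt n(\bar X-\mu)>x\hat\sigma\}=\Big\{S_n>x\sqrt{\tfrac n{n+x^2-1}}\,V_n\Big\}.$$
In this range, the change of threshold alters $\log\bar\Phi$ by $O((1+x)^4/n)$. Since $d_n\ge cn^{1/2-1/p}$ on the whole class, the sample mean gives $\mathcal L_n^s(z_n)\to0$ whenever $z_n=o(n^{1/2-1/p})$. ∎
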